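# Foil Bias in Fork Preference Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

Fork Preference Distillation (FPD) adds a pairwise loss to on-policy distillation wherever a teacher and a frozen foil rank different tokens first. Every label comes from the teacher, and a student that can represent the teacher has the same optimum for every foil. We ask what the foil does when the student cannot. In a tabular model where the teacher sees hidden context, an arbitrarily small capacity gap makes the foil decisive. Let $V$ be the vocabulary size and $\lambda$ the fork weight. On a prompt of frequency $\rho$, a foil can make any log-odds shift of size at most $\Delta$ the global attractor of training once $\lambda\ge\rho(V-1)\Delta$, provided the teacher is occasionally confident in each token. This threshold is exact. For teacher probabilities at least $e^{-R}$ and large $R$, we determine the worst-case excess reverse KL up to $O(\lambda)$. At constant $\lambda$ it is $\lambda\log(VR)+O(1)$ for $V\ge3$, versus at most $\lambda$ for two tokens. The worst case is attained when the foil is the optimal vanilla student. No useful loss that acts only at forks is unbiased, but a reweighting of FPD is within a logarithmic factor of the best student's loss for every foil.

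## 1 Introduction

On-policy distillation (OPD) trains a student on its own prefixes, usually by minimizing reverse KL to a teacher. This loss gives little signal on tokens that the student rarely produces. Song et al. (2026) address the problem with FPD. A frozen foil marks the prefixes at which its top token differs from the teacher's, and the student fits the teacher's odds between the two tokens. They prove that the teacher remains the only stationary distribution for any foil and any weight. On this basis they distinguish FPD from methods that repel the student from a second model.

That proof gives the student enough freedom to copy the teacher at every prefix. A small student distilled from a large teacher need not have this freedom, and must then give one answer in situations that the teacher tells apart. Among those situations, the foil decides which ones receive a comparison. Each label is correct, but the labeled situations are not a fair sample. Because FPD divides by the number of forks, their total weight does not shrink when they become rare.

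We therefore ask: **how much of the student does the foil determine once the teacher is not exactly representable?** We make three contributions.

- We show that an honest foil repels the student and that a chosen foil can dictate its policy. We find the exact fork weight at which a foil can dictate every policy within a given distance of the vanilla optimum.
- We determine the worst-case loss caused by a foil, up to an additive $O(\lambda)$. The loss persists as the capacity gap tends to zero, and it contains a logarithmic factor that is absent with two tokens.
- We show that exact neutrality is impossible for useful losses confined to forks. We then give a reweighted objective with a multiplicative guarantee for all foils and the same two-token recovery rate as FPD.

## 2 Related Work

**Targets of on-policy distillation.** The closest result is Proposition 4.1 of Song et al. (2026), which covers a capacity gap of zero. Strauss et al. (2026) analyze the vanishing gradients of reverse KL. Di et al. (2026) show that reverse KL aggregates latent teachers by a geometric mean, and the corresponding decomposition of the loss goes back to Heskes (1998). That mean is the baseline from which we measure the foil's effect.

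**Comparisons under hidden context.** Siththaranjan et al. (2024) relate Bradley–Terry learning with hidden context to the Borda count, and Gölz et al. (2025) bound its distortion. There the pair is drawn independently of the hidden context, whereas a fork is selected by it. Fithian and Hastie (2014) show that subsampling by disagreement with a pilot model shifts a logistic fit away from the pilot, which is the mechanism behind our repulsion result. Razin et al. (2025) study how pairwise losses displace probability onto third tokens, an effect that our lower bound exploits at the optimum.

**Steering a learner through its data.** Lu et al. (2023) derive thresholds for making a target model stationary by cancelling its gradient with poisoned examples. We use that idea to choose labels, and additionally prove global convergence at the sharp threshold. Aden-Ali et al. (2026) induce behaviors by selecting subsets of preference data. Fu et al. (2026) study backdoors that pass through OPD from a compromised teacher. In our setting the teacher, the prompts and the labels are all unmodified.

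## 3 Preliminaries

**Setup.** A prompt $x$ is drawn from a distribution $\mathcal D$ with finite support, together with a hidden context $\xi$. Responses have $T$ tokens. At a prefix $s=(x,y_{<t})$, the student has free logits $z_s$ and distribution $\pi_s=\operatorname{softmax}(z_s)$.

The teacher also sees $\xi$, so its next-token distribution $P_s$ is random. We assume $\mathbb E|\log P_s(v)|<\infty$ for all $v$. The context stands for privileged information, or for distinctions that the student's features cannot make. The student does not see $\xi$, so conditioning on $s$ leaves the law of $\xi$ given $x$ unchanged. The on-policy prefix distribution is $d_\pi(s)=\mathcal D(x)\pi(y_{<t}\mid x)/T$.

**Vanilla OPD.** Let $\bar p_s\propto\exp(\mathbb E\log P_s)$ and $\kappa_s=\mathbb E\,\mathrm{KL}(\bar p_s\|P_s)$. Expanding the logarithm gives

$$\mathbb E\,\mathrm{KL}(p\|P_s)=\kappa_s+\mathrm{KL}(p\|\bar p_s).$$

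Thus $\bar p$ is the vanilla optimum. For prefix weights $d$, the distillation loss is $\mathrm{OPT}+\mathcal E(\pi)$, where

$$\mathrm{OPT}=\sum_s d(s)\kappa_s,\qquad \mathcal E(\pi)=\sum_s d(s)\,\mathrm{KL}(\pi_s\|\bar p_s).$$

We call $\mathrm{OPT}$ the *capacity gap* and $\mathcal E$ the *excess loss*.

**Fork preference loss.** Let $a$ be the teacher's top token and $b$ the foil's. The foil may depend on $(s,\xi)$ and may randomize. A fork is the event $a\ne b$. Its label and loss are

$$q=\frac{P_s(a)}{P_s(a)+P_s(b)},\qquad \ell(M;q)=-q\log\sigma(M)-(1-q)\log\sigma(-M),$$

where $\sigma$ is the logistic function and $M=z_a-z_b$. Put $f_s=\Pr(a\ne b\mid s)$ and $f=\sum_s d(s)f_s$. With exact reverse KL as the base loss, the large-batch FPD objective is, up to a constant,

$$\sum_s d(s)J_s(\pi_s),\qquad J_s(p)=\mathrm{KL}(p\|\bar p_s)+\alpha_s\,\mathbb E[\ell\mid s,\ a\ne b],\qquad \alpha_s=\frac{\lambda f_s}{f}. \tag{1}$$

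The fork term is absent when $f_s=0$. If $f>0$, then

$$\sum_s d(s)\alpha_s=\lambda. \tag{2}$$

As in FPD, $d$ is held fixed when differentiating. The *on-policy flow* is $\dot z_s=-d_\pi(s)\nabla J_s$, with $\alpha_s$ evaluated at $d=d_\pi$.

## 4 What the Foil Determines

### 4.1 Repulsion from an Honest Foil

A natural foil is a converged vanilla student. Its forks are exactly the contexts in which the best available greedy choice is wrong, so that choice loses every comparison.

**Proposition 4.1 (Repulsion, informal).** *Suppose that the foil names the mode of $\bar p_s$ and that forks occur at $s$. At every stationary point, every other token has higher odds against the foil's token than under vanilla OPD. Small fork weights strictly increase entropy.*

For example, take one prefix with two tokens, $\bar p(b)=0.85$, fork label $q=0.95$ and $\lambda=1$. The derivative of $J$ at equal odds is $\frac14\log\frac{0.85}{0.15}-0.45<0$, and the stationary point is unique (Appendix A.2). FPD therefore reverses the greedy choice, however rare the forks are.

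### 4.2 Control by a Chosen Foil

By (2), the foil allocates a fixed budget among prefixes. It can spend the whole budget on one prompt by agreeing with the teacher elsewhere.

**Theorem 4.2 (Control threshold, informal).** *Fix a prompt of frequency $\rho$ on which the teacher is occasionally confident in each token. Consider a target policy on that prompt that changes no log-odds of $\bar p$ by more than $\Delta$. If*

$$\lambda\ge\rho(V-1)\Delta,$$

*then some foil makes FPD converge, from every initialization, to the target on that prompt and to $\bar p$ elsewhere. The foil can agree with the teacher on an arbitrarily large fraction of positions. Below this threshold the statement is false.*

**Interpretation.** The condition on the teacher holds under Gaussian logit noise of any positive variance. At variance zero, every foil has the teacher as its only stationary policy. At any positive variance and any $\lambda>0$, any full-support behavior can be installed on a sufficiently rare prompt.

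### 4.3 The Price of a Foil

We next measure the effect in the distillation loss itself. Assume that all teacher probabilities are at least $e^{-R}$.

**Theorem 4.3 (Worst-case excess loss, informal).** *For two tokens, the excess loss of FPD is at most $\lambda$. For $V\ge3$ and sufficiently large $R$, its worst case over teachers, foils and global minimizers is*

$$\lambda\log\frac{VR}{\max\{\lambda,\ 1/\log(VR)\}}+O(\lambda).$$

*The lower bound holds with an arbitrarily small capacity gap and with the optimal vanilla student as the foil.*

**Interpretation.** Suppose that the foil's token is almost always right, and that the rare exceptions are spread over many tokens. The student can satisfy these comparisons by raising all the exceptional tokens, which is expensive in reverse KL. It can also abandon the foil's token for one that takes part in no comparison. At $\lambda=1$, the optimal student in our construction puts probability $1-O((VR)^{-1/3}+1/R)$ on such a token. The teacher gives that token probability $O(1/(VR))$ in every context.

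## 5 Mass-Weighted FPD

Replacing Bradley–Terry by another loss does not remove the bias.

**Proposition 5.1 (No neutral fork loss, informal).** *A loss that acts only at forks and always preserves the vanilla optimum has zero gradient whenever the student's top token is the foil's.*

Those are the situations that FPD is designed to correct. We therefore aim for a bias that vanishes with the capacity gap. We average over all positions instead of over forks, and weight each fork by the teacher's mass on the pair:

$$J_s^{\mathrm{mass}}(p)=\mathrm{KL}(p\|\bar p_s)+\gamma\,\mathbb E\big[\mathbf 1\{a\ne b\}\,(P_s(a)+P_s(b))\,\ell\big]. \tag{3}$$

This requires no teacher scores beyond those that FPD already uses.

**Theorem 5.2 (Oracle inequality, informal).** *For every foil, every minimizer of (3) has distillation loss at most*

$$\big(1+O(\gamma\log(VR\max\{1,\gamma\}))\big)\,\mathrm{OPT}.$$

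**Interpretation.** By Theorem 4.3, the original objective has no finite approximation factor. For a representable teacher, (3) is the fixed-prefix objective of Song et al. with coefficient $\gamma(P_s(a)+P_s(b))$, which equals $\gamma$ for two tokens. Their target-preservation and two-token recovery results therefore still apply.

## 6 Conclusion

The foil-independence of FPD does not survive an arbitrarily small capacity gap. By selecting which of the teacher's judgments the student sees, the foil can repel the student or determine its policy. We obtained the exact threshold for such control and the worst-case loss up to $O(\lambda)$. Some bias is unavoidable for useful losses confined to forks, and mass weighting makes it proportional to the error that the student must already incur.

## A Analysis of Foil Bias

We drop $s$ when working at one prefix. Logarithms are natural, and constants in $O(\cdot)$ are absolute. Write $u_{vj}(p)=p_v/(p_v+p_j)$, let $\mathrm{kl}$ be Bernoulli KL, and let $\mathsf H^2(p,p')=\sum_v(\sqrt{p_v}-\sqrt{p'_v})^2$. We use two standard inequalities:

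$$\mathsf H^2(p,p')\le\mathrm{KL}(p\|p'),\qquad \mathrm{KL}(p\|p')\ge\mathbb E_p\varphi-\log\mathbb E_{p'}e^{\varphi}\quad\text{for all }\varphi\in\mathbb R^V. \tag{4}$$

### A.1 Gradients and Minimizers at One Prefix

The loss $\ell$ is affine in $q$ and satisfies $\ell(M;q)=\ell(-M;1-q)$. Grouping forks by their unordered pair gives

$$J(p)=\mathrm{KL}(p\|\bar p)+\alpha\sum_{\{v,j\}}\nu_{vj}\,\ell(z_v-z_j;q_{vj}).$$

Here $\nu$ is the distribution of the pair given a fork. The label $q_{vj}=1-q_{jv}\in(0,1)$ is the mean of $u_{vj}(P)$ over forks with that pair. Objective (3) has the same form with different weights and labels. With $r=\log(p/\bar p)$,

$$\partial_{z_v}J=p_v(r_v-\mathbb E_pr)+\alpha\sum_{j\ne v}\nu_{vj}\big(u_{vj}(p)-q_{vj}\big). \tag{5}$$

**Lemma A.1.** *$J$ attains its infimum at a full-support distribution.*

*Proof.* Suppose that a minimizing sequence $p^k$ converges to a point with nonempty zero set $Y$. No pair of positive weight joins $Y$ to its complement, since its loss would diverge. Replacing $p^k$ by

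$$(1-\epsilon)\,p^k(\cdot\mid Y^c)+\epsilon\,p^k(\cdot\mid Y)$$

therefore leaves the fork loss unchanged. By the chain rule, the limit superior of its KL term is at most $\lim_k\mathrm{KL}(p^k\|\bar p)+\epsilon\log(1/\min_v\bar p_v)+\epsilon\log\epsilon$. For small $\epsilon$ this puts $J$ below its infimum, a contradiction. ∎

### A.2 Repulsion and the Impossibility of Neutrality

**Proposition A.2 (Formal version of Proposition 4.1).** *Let $\alpha>0$, and let the foil always name the unique mode $b$ of $\bar p$. Every stationary point of $J$ satisfies $p_v/\bar p_v>p_b/\bar p_b$ for all $v\ne b$. Along the branch of stationary points through $\bar p$, the entropy $\mathcal H$ satisfies*

$$\frac{d\mathcal H}{d\alpha}\Big|_{\alpha=0}=\sum_{v\ne b}\nu_{vb}\big(q_{vb}-u_{vb}(\bar p)\big)\log\frac{\bar p_b}{\bar p_v}>0.$$

*Proof.* Every pair of positive weight has the form $\{v,b\}$, with $q_{vb}\ge1/2>u_{vb}(\bar p)$. Suppose that some $v\ne b$ minimizes $r$. Then $u_{vb}(p)\le u_{vb}(\bar p)$, so both terms of (5) are nonpositive. Stationarity forces $r_v=\mathbb E_pr$, and hence $p=\bar p$. But then (5) is strictly negative for every $j$ with $\nu_{jb}>0$. Thus $b$ is the unique minimizer of $r$.

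At $\bar p$, the logit Hessian of the KL term is $\Sigma=\operatorname{diag}(\bar p)-\bar p\bar p^\top$, which is invertible modulo constants. The implicit function theorem gives a branch with

$$\Sigma z'(0)=\sum_{v\ne b}\nu_{vb}\big(q_{vb}-u_{vb}(\bar p)\big)(e_v-e_b).$$

Since $\nabla_z\mathcal H=-\Sigma\log\bar p$ at $\bar p$, the formula follows. ∎

For two tokens, write $u=\sigma(M)$ and $\bar u=\sigma(\bar M)$ for the first token's probabilities under $p$ and $\bar p$. Stationarity reads

$$u(1-u)(M-\bar M)=\alpha(q-u). \tag{6}$$

If $q>\bar u$, every solution lies in $(\bar u,q)$. On that interval $u(M-\bar M)(1-u)/(q-u)$ is strictly increasing, so the solution is unique.

**Proposition A.3 (Formal version of Proposition 5.1).** *Fix a foil token $b$. Let $\psi(z;P)$ be differentiable in $z$, and identically zero when $b$ is the top token of $P$. Suppose that for every two-point teacher law there is $\alpha>0$ such that $\bar p$ is stationary for $\mathbb E[\mathrm{KL}(p\|P)+\alpha\psi(z;P)]$. Then $\nabla_z\psi(z;P)=0$ for every full-support $P$ and every $z$ whose unique top token is $b$.*

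*Proof.* We use the mixing argument familiar from property elicitation (Osband, 1985). Put $P'=\operatorname{softmax}(z+\tau(z-\log P))$. For small $\tau>0$, its top token is $b$. Give $P$ and $P'$ probabilities $\tau/(1+\tau)$ and $1/(1+\tau)$. Then $\bar p=\operatorname{softmax}(z)$, so the KL gradient vanishes at $z$. Since $\psi(\cdot;P')=0$, stationarity gives $\nabla_z\psi(z;P)=0$. ∎

### A.3 The Control Threshold

Fix a prompt $x^\circ$ with probability $\rho$, and fix $\Delta>0$. Call the teacher *rich* if $\Pr(P_s(v)>1-\eta)>0$ for every prefix $s$ of $x^\circ$, every token $v$ and every $\eta>0$. Here a prefix of $x^\circ$ means a prefix $(x^\circ,y_{<t})$. A *$\Delta$-target* assigns to each such prefix a full-support distribution $p^*_s$ for which $h=\log(p^*_s/\bar p_s)$ satisfies $\max h-\min h\le\Delta$.

**Theorem A.4 (Formal version of Theorem 4.2).**

1. *Let $\lambda\ge\rho(V-1)\Delta$. For every rich teacher, every $\Delta$-target and every sufficiently small $\epsilon>0$, there is a foil with $f_s=\epsilon$ on the prefixes of $x^\circ$ and $f_s=0$ elsewhere that has the following property. From every initialization, the on-policy flow converges to $p^*_s$ on the prefixes of $x^\circ$ and to $\bar p_s$ elsewhere.*
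2. *Let $\lambda<\rho(V-1)\Delta$. There are a rich teacher and a $\Delta$-target such that, for every foil, no stationary policy agrees with the target.*

The proof of global convergence rests on the following comparison. Define $G_v(p)=p_v(h_v-\mathbb E_ph)$.

**Lemma A.5.** *Suppose $\max h-\min h\le\Delta$. Let $p,p'$ have full support, and let $v$ minimize $p'_v/p_v$. Then*

$$G_v(p')-G_v(p)\le\Delta\sum_{j\ne v}\frac{p_vp'_j-p'_vp_j}{\max\{p_v+p_j,\ p'_v+p'_j\}},$$

*and all numerators are nonnegative.*

*Proof.* Assume $p'\ne p$, and put $\tau=p'_v/p_v\in(0,1)$. Then $p'=\tau p+(1-\tau)\omega$ for a distribution $\omega$ with $\omega_v=0$. The numerators equal $y_j=p_v(1-\tau)\omega_j\ge0$.

Let $k_j=(h_j-h_v)/\Delta$, so that $k_v=0$ and $|k_i-k_j|\le1$. Since $G_v(p)=-\Delta p_v\mathbb E_pk$,

$$\begin{aligned}G_v(p')-G_v(p)&=\Delta p_v(1-\tau)\big[(1+\tau)\mathbb E_pk-\tau\mathbb E_\omega k\big]\\&=\Delta\sum_{j\ne v}y_j\big[\mathbb E_pk+\tau(\mathbb E_pk-k_j)\big].\end{aligned}$$

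Fix $j$ and put $m=p_v+p_j$. We have $\mathbb E_pk\le1-p_v$ and $\mathbb E_pk-k_j\le p_v+(1-m)$. The last bracket is therefore at most

$$1+\tau(1-m)\le\frac1{1-\tau(1-m)}.$$

Finally, both $m$ and $p'_v+p'_j=\tau m+(1-\tau)\omega_j$ are at most $1-\tau(1-m)$. ∎

*Proof of Theorem A.4.* **Weights and labels.** Fix a prefix of $x^\circ$. Put $\beta=\lambda/(\rho(V-1))\ge\Delta$ and $m^*_{vj}=p^*_v+p^*_j$. Define

$$\nu_{vj}=\frac{m^*_{vj}}{V-1},\qquad q_{vj}=u_{vj}(p^*)+\frac{p^*_vp^*_j(h_v-h_j)}{\beta m^*_{vj}}.$$

The weights sum to one over unordered pairs, and $q_{jv}=1-q_{vj}$. The correction to the label has absolute value at most $p^*_vp^*_j/m^*_{vj}$. This is smaller than both $u_{vj}(p^*)$ and $u_{jv}(p^*)$, so $q_{vj}\in(0,1)$.

**The foil.** Choose $\eta>0$ smaller than every $q_{vj}$. Then $\eta<1/2$, so the events $B_v=\{P(v)>1-\eta\}$ are disjoint. They have positive probability by richness. The variable $u_{vj}(P)$ exceeds $q_{vj}$ on $B_v$ and is below $q_{vj}$ on $B_j$. Hence there is $\theta_{vj}=1-\theta_{jv}\in(0,1)$ with

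$$q_{vj}=\theta_{vj}\,\mathbb E[u_{vj}(P)\mid B_v]+\theta_{jv}\,\mathbb E[u_{vj}(P)\mid B_j].$$

On $B_v$, let the foil name each $j\ne v$ with probability $\epsilon\nu_{vj}\theta_{vj}/\Pr(B_v)$. In all remaining cases, and on all other prompts, let it name the teacher's top token. For small $\epsilon$ these are valid probabilities. They produce $f_s=\epsilon$ and the prescribed weights and labels. For every student, $f=\rho\epsilon$, so $\alpha_s=\lambda/\rho$ on the prefixes of $x^\circ$.

**Convergence.** Put $w=\log(p/p^*)$, so that $r=w+h$. The labels were chosen so that $\beta\sum_jm^*_{vj}(q_{vj}-u_{vj}(p^*))=G_v(p^*)$. Substitution in (5) gives

$$\partial_{z_v}J=p_v(w_v-\mathbb E_pw)+G_v(p)-G_v(p^*)+\beta\sum_{j\ne v}\frac{p_vp^*_j-p^*_vp_j}{p_v+p_j}.$$

If $v$ maximizes $w$, apply Lemma A.5 to $(p,p^*)$. Since $\beta\ge\Delta$,

$$\partial_{z_v}J\ge p_v(w_v-\mathbb E_pw)\ge0.$$

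If $v$ minimizes $w$, apply it to $(p^*,p)$ to obtain

$$\partial_{z_v}J\le p_v(w_v-\mathbb E_pw)\le0.$$

In each display the last inequality is strict unless $p=p^*$. Thus $p^*$ is the only stationary distribution. Moreover, the largest coordinate of $z-\log p^*$ never increases along the flow, and the smallest never decreases. On other prompts the same conclusions hold with $p^*=\bar p$, directly from (5).

All logits therefore stay bounded, and each $d_\pi(s)$ stays bounded away from zero. Each prefix follows the gradient flow of a fixed smooth function $J_s$, on a clock that tends to infinity. A bounded gradient trajectory approaches the stationary set, which proves part 1.

**Sharpness.** At every prefix of $x^\circ$, take $p^*_1=1-\delta$ and $p^*_j=\delta/(V-1)$ for $j\ne1$. Let $h=\Delta e_1$ and $\bar p\propto p^*e^{-h}$. Let the teacher's logits be $\log\bar p$ plus independent centered Gaussian noise. This teacher is rich and has geometric mean $\bar p$.

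At $p^*$, the first term of (5) for token 1 equals $(1-\delta)\delta\Delta$. For any foil,

$$q_{1j}-u_{1j}(p^*)\le1-u_{1j}(p^*)\le\frac{\delta}{(V-1)(1-\delta)}.$$

Stationarity thus requires $\alpha_s\ge(V-1)\Delta(1-\delta)^2$ at each such prefix. By (2), $\lambda\ge\rho(V-1)\Delta(1-\delta)^2$, which fails for small $\delta$. ∎

### A.4 Worst-Case Excess Loss

From here on assume $P_s(v)\ge e^{-R}$ almost surely, and put $Z=VR$. Then $R\ge\log V$. Also $\bar p_s(v)\ge e^{-R}$, because the normalizer of the geometric mean is at most one.

**Theorem A.6 (Formal version of Theorem 4.3).** *Let $\mathrm{Price}(\lambda,V,R)$ be the supremum of $\mathcal E(\pi)$ over teachers, foils, prefix weights $d$ and global minimizers $\pi$ of (1). Then $\mathrm{Price}(\lambda,2,R)\le\lambda$. There is an absolute constant $C$ such that, for $\lambda>0$, $V\ge3$ and $R\ge C(1+\lambda)\log Z$,*

$$\mathrm{Price}(\lambda,V,R)=\lambda\log\frac Z{\max\{\lambda,1/\log Z\}}+O(\lambda).$$

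*The lower bound holds with $T=1$, at most two prompts, arbitrarily small $\mathrm{OPT}$, and a foil that always names the mode of $\bar p_s$.*

**Lemma A.7 (Smoothing).** *Let $p$ have full support, and put $D=\mathrm{KL}(p\|\bar p)$. For $y>0$, let $p'_v=(\bar p_v+y)/(1+Vy)$. Then $\mathrm{KL}(p'\|\bar p)\le Zy$, and for all $v\ne j$,*

$$\frac{u_{vj}(p)}{u_{vj}(p')}\le\min\Big\{5+\frac{6D}y,\ 2+\frac1y\Big\}.$$

*Proof.* The distribution $p'$ mixes $\bar p$ with the uniform distribution, which has weight at most $Vy$. Convexity of KL gives the first claim.

Write $u=u_{vj}(p)$ and $u'=u_{vj}(p')$. We have $1/u'=1+(\bar p_j+y)/(\bar p_v+y)\le2+1/y$. By (4), $\bar p_j\le2p_j+2D$ and $p_v\le2\bar p_v+2D$. Since $up_j\le p_v$,

$$u(\bar p_j+y)\le2p_v+2D+y\le4\bar p_v+6D+y.$$

Dividing by $\bar p_v+y$ and adding $u\le1$ gives $u/u'\le5+6D/y$. ∎

*Proof of Theorem A.6.* **Two tokens.** Order the tokens so that $M\ge\bar M$. Equation (6) and $q-u\le1-u$ give $u(M-\bar M)\le\alpha$. Hence

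$$\mathrm{kl}(u\|\bar u)=u(M-\bar M)+\log\frac{1-u}{1-\bar u}\le\alpha.$$

Summing over prefixes with (2) proves the bound.

**Upper bound.** Let $p$ minimize $J$. If $\alpha=0$ then $D=0$, so assume $\alpha>0$. Apply Lemma A.7 with $y=\alpha/Z$, and call the resulting minimum $\Gamma$. The lemma covers both orientations of each pair, so passing from $p$ to $p'$ raises each fork loss by at most $\log\Gamma$. Thus $J(p)\le J(p')$ implies

$$D\le\alpha\Big[1+\log\min\Big\{5+\frac{6ZD}\alpha,\ 2+\frac Z\alpha\Big\}\Big]. \tag{7}$$

The function $\alpha\mapsto\alpha[1+\log(2+Z/\alpha)]$ is concave. Jensen's inequality, (2) and $\lambda\le Z$ give $\mathcal E\le\lambda\log(Z/\lambda)+O(\lambda)$.

For the other branch, put $x=D/\alpha$. If $x\ge1$, then (7) gives $x\le1+\log(11Z)+\log x$. Using $\log x\le x/2$ yields $x\le2+2\log(11Z)$. Substituting back yields $x\le\log(Z\log Z)+O(1)$. By (2), $\mathcal E\le\lambda\log(Z\log Z)+O(\lambda)$. The smaller of these two bounds is the claimed one.

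**Lower bound: construction.** Set

$$\alpha=\max\{\lambda,2/\log Z\},\quad \Lambda=\log(Z/\alpha),\quad S=\alpha(\Lambda-8),\quad \delta=e^{-R},\quad \eta=e^{-R/4}.$$

For sufficiently large $C$, the hypothesis on $R$ ensures

$$\Lambda\ge16,\qquad 1\le S\le R/8,\qquad \log V\le R/8,\qquad \eta\le\alpha/4,\qquad 2\delta\Lambda\le1.$$

For $S\ge1$, note that the inequality holds at $\alpha=2/\log Z$ and that $S$ increases with $\alpha$ while $\Lambda>9$.

The first prompt has probability $\lambda/\alpha$. On the second, the teacher is deterministic and the foil agrees with it. The first prompt thus has local weight $\alpha$.

Name the tokens $b,c,a_1,\dots,a_n$, where $n=V-2\ge V/3$. On the first prompt, with probability $1-\epsilon$ the teacher is $P^0$, given by

$$P^0(c)=e^{-S},\qquad P^0(a_i)=\delta,\qquad P^0(b)=1-e^{-S}-n\delta>\tfrac12.$$

Otherwise it draws $i$ uniformly, gives probability $\delta$ to each token other than $a_i$, and gives the rest to $a_i$. The foil always names $b$. Take $\epsilon>0$ so small that $2\epsilon R\le\eta$ and $b$ is the mode of $\bar p$. Note that $\mathrm{OPT}\le\epsilon R$.

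Every fork has the same label $q$, with $1-q\le2\delta$. For all $p$, $|\mathbb E\,\mathrm{KL}(p\|P)-\mathrm{KL}(p\|P^0)|\le\epsilon R$. Up to a constant, $J$ is therefore within $\epsilon R$ of

$$J^0(p)=\mathrm{KL}(p\|P^0)+\frac\alpha n\sum_i\mathrm{kl}\big(q\,\|\,u_{a_ib}(p)\big).$$

Consider the distribution that gives $\delta$ to each $a_i$, gives $\delta(1-q)/q$ to $b$, and gives the rest to $c$. It fits every fork exactly, and its KL from $P^0$ is at most $S$. Hence every minimizer $p$ of $J$ satisfies

$$J^0(p)\le S+\eta. \tag{8}$$

**Lower bound: the minimizer abandons $b$.** Put $t=p(b)$ and $m=\sum_ip(a_i)$. Note that $n\delta e^{S+R/2}\le\eta$. Apply (4) with $\varphi=R/2$ on the $a_i$ and zero elsewhere to get $\mathrm{KL}(p\|P^0)\ge mR/2-\eta$. Apply it again with $\varphi(b)=\log t$, $\varphi(c)=S$ and $\varphi(a_i)=S+R/2$ to get

$$\mathrm{KL}(p\|P^0)\ge S+mR/2-t\big(S+1+\log(1/t)\big)-\eta.$$

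Since $S\ge1$ and $t(2+\log(1/t))\le2\sqrt t$, the two bounds combine to

$$\mathrm{KL}(p\|P^0)\ge mR/2+S(1-2\sqrt t)_+-\eta. \tag{9}$$

Next, $\mathrm{kl}(q\|u)\ge q\log(1/u)-1$ and $1/u_{a_ib}(p)\ge t/p(a_i)$. By Jensen's inequality, the fork term of $J^0$ is at least $\alpha q\log(tn/m)-\alpha$. Minimizing over $m>0$ and using $nR/2\ge Z/6$ gives

$$\frac{mR}2+\alpha q\log\frac{tn}m\ge\alpha q\,(\Lambda+\log t-\log6).$$

Suppose $t\ge e^{-\Lambda/3}$. The last parenthesis then lies in $[0,\Lambda]$, so replacing $q$ by one changes the right side by at most $\alpha$. With (9) and $2+\log6<4$, we obtain

$$J^0(p)\ge S+\alpha(4+\log t)+S(1-2\sqrt t)_+-\eta.$$

By (8), it follows that $\alpha(4+\log t)+S(1-2\sqrt t)_+\le2\eta<\alpha$. This is impossible:

- If $t\ge1/16$, the first summand alone exceeds $\alpha$.
- If $e^{-\Lambda/3}\le t<1/16$, the sum is at least $\alpha(4-\Lambda/3)+S/2=\alpha\Lambda/6>\alpha$.

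Thus $t<e^{-\Lambda/3}$, and $S\sqrt t\le\alpha\Lambda e^{-\Lambda/6}=O(\alpha)$. Now (8) and (9) give

$$\mathrm{KL}(p\|P^0)\ge S-O(\alpha),\qquad m=O(\alpha/R).$$

The excess loss on the first prompt is at least $\mathrm{KL}(p\|P^0)-2\epsilon R\ge\alpha\Lambda-O(\alpha)$. Multiplying by its probability $\lambda/\alpha$ gives $\mathcal E\ge\lambda\Lambda-O(\lambda)$. Since $\alpha$ is within a factor of two of $\max\{\lambda,1/\log Z\}$, the theorem follows.

At $\lambda=1$ we have $\alpha=1$ and $e^{-S}=e^8/Z$. The bounds on $t$ and $m$ then give the statement about $p(c)$ in Section 4.3. ∎

### A.5 The Oracle Inequality

**Theorem A.8 (Formal version of Theorem 5.2).** *There is an absolute constant $C'$ such that, for every $V\ge2$, $\gamma>0$, foil and prefix, every minimizer $p$ of (3) satisfies*

$$\mathrm{KL}(p\|\bar p_s)\le C'\gamma\log\big(Z\max\{1,\gamma\}\big)\,\kappa_s.$$

*Averaging with any prefix weights gives the bound in Theorem 5.2.*

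*Proof.* If $\kappa=0$, then $P=\bar p$ almost surely, and $\bar p$ is the unique minimizer. Otherwise apply Lemma A.7 with $y=\min\{\gamma,1\}\kappa/Z$, and put $\Gamma=5+6D/y$. Then $\mathrm{KL}(p'\|\bar p)\le\min\{\gamma,1\}\kappa$. By (4),

$$\mathbb E\,\mathsf H^2(P,p')\le2\,\mathbb E\,\mathsf H^2(P,\bar p)+2\,\mathsf H^2(\bar p,p')\le4\kappa. \tag{10}$$

We bound the change in fork loss by a Hellinger distance. The argument adapts the usual comparison between KL and Hellinger distance under a bounded likelihood ratio (Birgé and Massart, 1998).

Let $\phi(q,u)=q\log(q/u)-q+u\ge0$, and suppose $u\le\Gamma u'$. If $q\le4u'$, then

$$\phi(q,u')\le(q-u')^2/u'\le9(\sqrt q-\sqrt{u'})^2.$$

If $q>4u'$, then

$$\phi(q,u')-\phi(q,u)\le q\log\Gamma+u'\le(4\log\Gamma+1)(\sqrt q-\sqrt{u'})^2.$$

Since $\Gamma\ge5$, in both cases $\phi(q,u')-\phi(q,u)\le10\log\Gamma\,(\sqrt q-\sqrt{u'})^2$.

At a fork, put $u=u_{ab}(p)$ and $u'=u_{ab}(p')$. Apply this bound to $(q,u,u')$ and to $(1-q,1-u,1-u')$. Adding the results bounds the change in fork loss:

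$$\ell(p')-\ell(p)\le10\log\Gamma\cdot\mathsf H^2\big(\mathrm{Bern}(q),\mathrm{Bern}(u')\big).$$

Let $A=(\sqrt{P(a)},\sqrt{P(b)})$ and $B=(\sqrt{p'_a},\sqrt{p'_b})$, and let $\theta\in[0,\pi/2]$ be the angle between them. Then

$$\begin{aligned}(P(a)+P(b))\,\mathsf H^2\big(\mathrm{Bern}(q),\mathrm{Bern}(u')\big)&=2|A|^2(1-\cos\theta)\\&\le2|A|^2\sin^2\theta\le2|A-B|^2\le2\,\mathsf H^2(P,p').\end{aligned}$$

Combining these bounds with (10) and $J^{\mathrm{mass}}(p)\le J^{\mathrm{mass}}(p')$ gives $D\le\gamma\kappa(1+80\log\Gamma)$. With $x=D/(\gamma\kappa)$ and $Z'=Z\max\{1,\gamma\}$, this reads

$$x\le1+80\log(5+6Z'x).$$

For $x\ge1$, the inequality $80\log x\le x/2+80\log160$ gives $x=O(\log(11Z'))$. Since $Z'\ge2\log2>1$, we conclude that $x=O(\log Z')$ in all cases. ∎

### A.6 Scope of the Guarantees

The results concern tabular students, exact reverse KL and the large-batch objective. We report no experiments, and we do not analyze Adam, clipping or truncated sampling.

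The foil in Theorem A.4 is adversarial, and its forks affect training only if batches are large enough to contain them. Theorems A.6 and A.8 concern global minimizers and do not identify which local minimum training reaches. We do not claim that the factor in Theorem A.8 is optimal.

Excess loss measures distance from the teacher, so the bias may help or hurt task accuracy. Proposition A.2 offers a possible explanation for the sustained entropy reported by Song et al., which remains to be tested.
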